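# A short proof of the efficient influence functions for transported and generalized survival effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimation of a survival treatment effect outside the trial population rests on an efficient influence function. Martin, Díaz and Santacatterina (2026) gave four such functions in discrete time, for transport and for generalization, with and without a known subset of effect modifiers. We prove their theorem by one short argument. Double robustness writes the change in the estimand between two laws exactly as the integral of a bounded function against the difference of the laws. Dominated convergence then gives the derivative along every regular submodel. No nuisance function is differentiated, no remainder is computed, and the covariates need not be discrete. The identities in the proof also yield the second-order remainder, doubly robust consistency and asymptotic normality of the one-step estimators.

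*Keywords:* Double robustness; Effect modification; Pathwise differentiability; Survival analysis; Transportability.

## 1 Introduction

A randomized trial identifies a treatment effect among its participants, while decisions usually concern some other population. With a time-to-event outcome, carrying the effect across requires adjustment for selection into the trial, for treatment and for censoring. The efficient influence function (EIF) determines how precisely this can be done and how to build an estimator with that precision.

For uncensored outcomes, Rudolph and van der Laan (2017) and Dahabreh et al. (2019) developed doubly robust estimators for transport and generalization. Zeng et al. (2023) derived EIFs when only some covariates are used for transport. Rudolph et al. (2025) introduced estimating functions that reweight only on effect modifiers whose distribution differs between populations. For censored outcomes, Lee et al. (2022) obtained an EIF in continuous time. Martin, Díaz and Santacatterina (2026), hereafter MDS, treated discrete time and extended the construction of Rudolph et al. to survival. Their main result, Theorem 3, gives the EIFs of four estimands, and their estimators and later theorems are built on it.

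Existing derivations differentiate the nuisance functions. For each estimand, MDS find a candidate by a point-mass derivative with discrete data, expand its von Mises remainder, and differentiate that remainder. Liu et al. (2026) treat the unstructured transport estimand by a recursive score calculation. The rules of Kennedy (2022) and the Riesz formula of Balkus et al. (2026) produce candidates quickly. However, point-mass contamination is not a regular submodel when covariates are continuous, so those candidates still need verification. General theorems can supply it. Luedtke (2024) uses a chain rule, once each constituent map is shown to be differentiable between suitable spaces. Chen et al. (2026) start from Neyman orthogonality, and require differentiable nuisance paths, a Fréchet differentiable estimating function and a Hellinger–Lipschitz estimand.

In this paper we show that continuity of the outcome regressions suffices. First, we prove Theorem 3 of MDS for all four estimands at once, using only iterated expectations, one telescoping sum and dominated convergence. Appendix A contains the entire proof. Second, we derive the properties of the estimators from the same identities, making explicit three conditions that MDS use in their proofs but omit from their statements.

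The ingredients are classical. The two mean identities are the usual form of double robustness (van der Laan and Robins, 2003; see Chernozhukov et al., 2022, for nested regressions). The telescoping sum is the discrete Duhamel equation (Gill and Johansen, 1990), which MDS also use. Our key equation (9) is a population version of an identity used to analyze estimators by van der Laan (1995) and in targeted learning (van der Laan and Rubin, 2006). Our contribution is to use it to obtain the pathwise derivative itself.

## 2 Notation, assumptions and estimands

We observe independent copies of $O=(W,A,\Gamma,\Gamma\Delta,\Gamma\check T)$. Here $W\in\mathbb R^d$ holds the covariates, $A$ is a binary treatment, and $\Gamma$ equals 1 in the source population and 0 in the target. For an event time $T\in\{1,\dots,K,\infty\}$ and a censoring time $C\in\{0,\dots,K\}$, we set $\check T=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$.

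The true law $P_0$ lies in the nonparametric model $\mathcal M$ of continuous densities with respect to a measure $\nu$. We write $PF=\int F\,dP$ and $\|F\|^2=P_0F^2$. A subscript $P$ or $0$ marks a quantity computed under $P$ or $P_0$.

For source subjects define
$$L_m=\mathbf 1(\check T=m,\Delta=1),\quad R_m=\mathbf 1(\check T=m,\Delta=0),\quad I_m=\mathbf 1(\check T\ge m),\quad J_m=I_m(1-L_m),$$
and set these to zero for target subjects. The event and censoring hazards are
$$h_P(m\mid a,w)=P(L_m=1\mid I_m=1,A=a,W=w,\Gamma=1),$$
$$g_{C,P}(m\mid a,w)=P(R_m=1\mid J_m=1,A=a,W=w,\Gamma=1).$$
When the arguments $(a,w)$ are omitted, they are $(A,W)$. The propensity scores are $\pi_{A,0}=P_0(A=1\mid W,\Gamma=1)$ and $\pi_{\Gamma,0}=P_0(\Gamma=1\mid W)$.

Fix $t\in\{1,\dots,K\}$. For any hazards $h$ and $g_C$, put
$$S(m)=\prod_{l=1}^m\{1-h(l)\},\qquad Q(m)=\prod_{l=m+1}^t\{1-h(l)\},\qquad G(m)=\prod_{l=0}^{m-1}\{1-g_C(l)\},$$
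and $S^*=S(t\mid1,W)-S(t\mid0,W)$. The multiplication rule for probabilities gives
$$P_0(I_m=1\mid A,W,\Gamma=1)=S_0(m-1)\,G_0(m).\tag{1}$$

### 2.1 Transport and generalization

The base estimands are
$$\theta_T(P)=E_P[S_P^*\mid\Gamma=0],\qquad\theta_G(P)=E_P[S_P^*].$$
MDS impose exchangeability, consistency, random censoring and transportability in order to interpret these causally. The EIF is a property of the observed-data functional, so we do not need those assumptions.

### 2.2 Estimands based on effect modifiers

Let $Z\subseteq V\subseteq W$ be given subvectors. The structured estimands are
$$\begin{gathered}\lambda_T(P)=E_P[k_P\mid\Gamma=0],\qquad\lambda_G(P)=E_P[f_P],\\ \text{where}\quad f_P=E_P[S_P^*\mid V,\Gamma=1],\qquad k_P=E_P[f_P\mid Z].\end{gathered}\tag{2}$$
MDS write these estimands at laws for which $S_P^*$ is a function of $V$, so that $f_P=S_P^*$. Differentiability in $\mathcal M$ requires a definition at other laws too. Definition (2) is the one their algorithm computes, since $f_P$ and $k_P$ are the regressions in its Steps 3 and 4. Section 4 shows that two other natural readings would make the theorem false.

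All four estimands are cases of the single functional
$$\Psi(P)=E_P[k_P\mid B=1].\tag{3}$$
Take $B=1-\Gamma$ for transport and $B=1$ for generalization. For the base estimands take $Z=V=W$ and $f_P=k_P=S_P^*$. Where $P$ does not determine a regression, any version with values in the natural range may be used. Define
$$\pi_0=P_0(\Gamma=1\mid V),\qquad b_0=P_0(B=1\mid Z),\qquad p_0=P_0(B=1).$$

**Assumption 1 (Positivity).** We have $p_0>0$. For some $c>0$ and for $a=0,1$, almost surely,
$$\min\{\pi_{A,0},\,1-\pi_{A,0},\,\pi_0,\,G_0(t\mid a,W)\}\ge c,\qquad\pi_{\Gamma,0}>0,\qquad S_0(t\mid a,W)>0.$$

**Assumption 2 (Effect modifier structure).** Under $P_0$, the contrast $S_0^*$ is a function of $V$, and $\Gamma$ is independent of $V$ given $Z$.

Assumption 2 gives $f_0=S_0^*$ and $\pi_0=\pi^*_{\Gamma,0}$, where $\pi^*_{\Gamma,0}=P_0(\Gamma=1\mid Z)$. It holds trivially when $Z=V=W$. The hypotheses of each half of Theorem 3 of MDS imply both assumptions for the corresponding $V$ and $Z$.

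## 3 Main results

We separate the nuisance parameters into regressions $q=(h,f,k,\mu)$ and weights $\omega=(\pi_A,g_C,\pi,b)$. Each component is a function of the same variables as its true counterpart, and $\mu$ is a number. Write $q_P=(h_P,f_P,k_P,\Psi(P))$.

Call $q$ and $\omega$ *admissible* if, everywhere, $h,g_C,b\in[0,1]$, $f,k,\mu\in[-1,1]$, and $\min\{\pi_A,1-\pi_A,\pi,G(t)\}\ge c$. Every $q_P$ is admissible, and under Assumption 1 we fix an admissible version of $\omega_0$. Define
$$U(q,\omega)=\frac{\Gamma b}{\pi}\,(HD+S^*-f)+b\,(f-k)+B\,(k-\mu),\tag{4}$$
where
$$H=\frac A{\pi_A}-\frac{1-A}{1-\pi_A},\qquad D=\sum_{m=1}^t\frac{I_m\,Q(m)}{G(m)}\{h(m)-L_m\}.$$
For admissible arguments, $|U|$ is bounded by a constant depending only on $c$ and $t$. Since $Q_0(m)=S_0(t)/S_0(m)$, the true value $D_0$ is the term $\mathsf D(t)$ of MDS.

### 3.1 Efficient influence functions

We use the standard definitions (van der Vaart, 1998, Section 25.3). A path $P_\epsilon$ in $\mathcal M$ with densities $\rho_\epsilon$ is *regular* with score $s\in L^2(P_0)$ if
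$$\epsilon^{-1}(\sqrt{\rho_\epsilon}-\sqrt{\rho_0})\to\tfrac12s\sqrt{\rho_0}\quad\text{in }L^2(\nu).$$
The functional $\Psi$ is *pathwise differentiable*, with mean-zero gradient $\varphi\in L^2(P_0)$, if $\epsilon^{-1}\{\Psi(P_\epsilon)-\Psi(P_0)\}\to P_0(\varphi s)$ along every regular path. The model contains the paths $(1+\epsilon s)\rho_0$ for bounded continuous mean-zero $s$, and such $s$ are dense among the mean-zero elements of $L^2(P_0)$. A gradient in $\mathcal M$ is therefore unique and is the EIF.

**Theorem 1 (Efficient influence functions).** *Under Assumption 1, $\Psi$ is pathwise differentiable at $P_0$ in $\mathcal M$, with EIF $\varphi=U(q_0,\omega_0)/p_0$. In particular, the base estimands have EIFs*
$$\varphi_{\theta_T}=\frac1{p_0}\left[\frac{\Gamma(1-\pi_{\Gamma,0})}{\pi_{\Gamma,0}}H_0D_0+(1-\Gamma)\{S_0^*-\theta_T(P_0)\}\right],\tag{5}$$
$$\varphi_{\theta_G}=\frac{\Gamma}{\pi_{\Gamma,0}}H_0D_0+S_0^*-\theta_G(P_0).\tag{6}$$
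*If Assumption 2 also holds, the structured estimands have EIFs*
$$\varphi_{\lambda_T}=\frac1{p_0}\left[\frac{\Gamma(1-\pi^*_{\Gamma,0})}{\pi^*_{\Gamma,0}}H_0D_0+(1-\pi^*_{\Gamma,0})(f_0-k_0)+(1-\Gamma)\{k_0-\lambda_T(P_0)\}\right],\tag{7}$$
$$\varphi_{\lambda_G}=\frac{\Gamma}{\pi^*_{\Gamma,0}}H_0D_0+f_0-\lambda_G(P_0).\tag{8}$$

Equations (5)–(8) are the four conclusions of Theorem 3 of MDS. The general formula also covers laws that violate Assumption 2. It then retains the residual $S_0^*-f_0$, whose uncensored analogue appears in Zeng et al. (2023).

The proof evaluates $U$ at the regressions of one law and the weights of another. For every $P\in\mathcal M$, this gives
$$p_0\{\Psi(P)-\Psi(P_0)\}=(P-P_0)\,U(q_P,\omega_0),\tag{9}$$
with no remainder. Along a path, the factor $P_\epsilon-P_0$ is already of order $\epsilon$. As in Carathéodory's description of a derivative, the other factor need only be continuous. Holding the weights at $\omega_0$ keeps that factor bounded even if positivity fails along the path.

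### 3.2 Second-order remainder

The von Mises remainder of $U/p_0$ is
$$\mathsf R_2(q,\omega)=\mu-\Psi(P_0)+P_0U(q,\omega)/p_0.$$
It does not depend on $\mu$. Below, $\lesssim$ hides a constant depending only on $c$, $t$ and $p_0$.

**Theorem 2 (Remainder).** *Under Assumption 1, for all admissible $q$ and $\omega$,*
$$\begin{aligned}|\mathsf R_2(q,\omega)|\lesssim{}&\sum_{m=1}^t\sum_{l=0}^{m-1}\big(\|h(m)-h_0(m)\|+\|f-f_0\|\big)\\&\quad\times\big(\|g_C(l)-g_{C,0}(l)\|+\|\pi_A-\pi_{A,0}\|+\|\pi-\pi_0\|+\|b-b_0\|\big)\\&+\|k-k_0\|\,\|b-b_0\|.\end{aligned}\tag{10}$$
*For the base estimands with $f=k=S^*$, the bound holds with $\|f-f_0\|$ and $\|k-k_0\|$ replaced by zero.*

For generalization one takes $b=b_0=1$. For transport under Assumption 2, one takes $\pi$ to be a function of $Z$ and $b=1-\pi$, so that $\|b-b_0\|=\|\pi-\pi_0\|$.

### 3.3 Estimation and asymptotic properties

Split the sample into a fixed number of folds of nearly equal sizes $n_v$, with empirical laws $P_{n,v}$. For each fold $v$, fit admissible $\hat q_v$ and $\hat\omega_v$ on the other folds. For the base estimands, set $\hat f_v=\hat k_v=\hat S_v^*$. The cross-fitted one-step estimator is
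$$\tilde\Psi=\sum_v\frac{n_v}n\tilde\Psi_v,\qquad\tilde\Psi_v=\hat\mu_v+\frac{P_{n,v}U(\hat q_v,\hat\omega_v)}{P_{n,v}B}.$$
We call a fit consistent if its $L^2(P_0)$ error is $o_P(1)$ in every fold.

**Theorem 3 (Consistency and weak convergence).** *Let Assumption 1 hold.*

1. *If either $(\hat h,\hat f,\hat k)$ or $\hat\omega$ is consistent, then $\tilde\Psi=\Psi(P_0)+o_P(1)$.*
2. *If both are consistent and $\mathsf R_2(\hat q_v,\hat\omega_v)=o_P(n^{-1/2})$ for each $v$, then $\sqrt n\{\tilde\Psi-\Psi(P_0)\}$ converges in distribution to $\mathcal N(0,P_0\varphi^2)$.*

*For the base estimands, consistency of $\hat h$ implies that of $\hat f$ and $\hat k$.*

Theorems 2 and 3 give the conclusions of Theorems 4–6 of MDS under three conditions that appear in their proofs but not in their statements.

- **(a)** For weak convergence, all nuisance fits are consistent.
- **(b)** For the structured estimators, $\hat S^*=\hat f$. Their estimating function omits the residual $S^*-f$ from (4), and agrees with ours under this condition. If the residual is kept, the condition is unnecessary.
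- **(c)** For $\lambda_T$, $\|\hat k-E_0[\hat f\mid Z]\|\lesssim\|\hat f-f_0\|$. Then $\|\hat k-k_0\|\lesssim\|\hat f-f_0\|$, and the last term of (10) is absorbed by the others.

Section 4 shows that none of these can simply be dropped from their statements. They play no part in Theorem 1.

## 4 Illustrative example

Let $t=1$ with no censoring. Let $W$ be uniform on $\{0,1\}$, let $V$ and $Z$ be constant, and let $\pi_{A,0}=1/2$. In both arms, set $(\pi_{\Gamma,0},h_0)=(3/4,1/2)$ at $W=1$ and $(1/4,1/10)$ at $W=0$. Both assumptions hold, with $S_0^*=f_0=k_0=0$ and $\pi^*_{\Gamma,0}=1/2$. Since $E_0[(H_0D_0)^2\mid W,\Gamma=1]=4h_0(1-h_0)$,
$$P_0\varphi_{\theta_G}^2=\frac12\left(\frac43+\frac{36}{25}\right)=\frac{104}{75},\qquad P_0\varphi_{\lambda_G}^2=2\left(\frac34+\frac9{100}\right)=\frac{126}{75}.$$

This explains the choice of (2). If $\lambda_G$ were extended to $\mathcal M$ by setting $f_P=S_P^*$, it would equal $\theta_G$, and its EIF would be (6) rather than (8). If the model were instead restricted to laws satisfying Assumptions 1 and 2, then $\lambda_G=\theta_G$ on that model. By Theorem 1 both (6) and (8) would be gradients there, and (8), having the larger variance, would not be efficient. That structured weights can increase the variance was observed by Rudolph et al. (2025), and MDS mention the possibility.

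The same law shows the role of conditions (a)–(c). Fix a small $\delta>0$, and keep every nuisance function not mentioned at its true value.

- **(a)** For $\theta_G$, take $h=h_0+\delta$. Then $\mathsf R_2=0$, but $U$ gains the uncorrelated term $\delta\Gamma H_0/\pi_{\Gamma,0}$, which increases the limiting variance.
- **(b)** For either structured estimand, take $f=k=\delta$. Without the residual $S^*-f$, the remainder is $\delta$, although all weights are correct.
- **(c)** For $\lambda_T$, take $k=\delta$ and $\pi=1-b=1/2+\delta$. Then $\mathsf R_2=2\delta^2$, although $h$ and $f$ are correct.

## 5 Discussion

The four EIFs of MDS follow from one exact identity and the continuity of conditional means. The only calculation specific to survival data is a telescoping sum, which is needed in any case for double robustness.

The argument has limits. It verifies a given estimating function, although (4) is easy to write down, with one weighted residual for each regression in (3). It relies on exact double robustness, which is stronger than Neyman orthogonality. It also concerns efficiency in $\mathcal M$, and does not give the efficiency bound of the smaller model defined by Assumption 2.

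## Appendix A: Efficient influence functions (Section 3.1)

### A.1 Proof of Theorem 1

**Step 1: The exact identity.** We show that, for every $P\in\mathcal M$ and all admissible $q$ and $\omega$,
$$P\,U(q_P,\omega)=0,\qquad P_0\,U(q,\omega_0)=p_0\{\Psi(P_0)-\mu\}.\tag{11}$$
Setting $\omega=\omega_0$ and $q=q_P$ and subtracting then gives (9).

The function $U(q_P,\omega)$ is a sum of the regression residuals
$$\Gamma I_m\{h_P(m)-L_m\},\qquad\Gamma(S_P^*-f_P),\qquad f_P-k_P,\qquad B\{k_P-\Psi(P)\},$$
multiplied respectively by bounded functions of $(A,W)$, of $V$, of $Z$, and by 1. Each product has $P$-mean zero, which proves the first identity.

For the second, take $\omega=\omega_0$. By (1),
$$\begin{aligned}E_0[D\mid A,W,\Gamma=1]&=\sum_{m=1}^tS_0(m-1)Q(m)\{h(m)-h_0(m)\}\\&=\sum_{m=1}^t\{S_0(m)Q(m)-S_0(m-1)Q(m-1)\}=S_0(t)-S(t).\end{aligned}$$
Hence $E_0[H_0D+S^*\mid W,\Gamma=1]=S_0^*$, whose mean given $V$ and $\Gamma=1$ is $f_0$. Using $E_0[\Gamma\mid V]=\pi_0$ and $E_0[B\mid Z]=b_0$, we get
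$$P_0U(q,\omega_0)=E_0\big[b_0\{(f_0-f)+(f-k)+(k-\mu)\}\big]=E_0[b_0(k_0-\mu)]=p_0\{\Psi(P_0)-\mu\}.$$

**Step 2: Continuity of the regressions.** Let $P_\epsilon$ be a regular path with score $s$. Multiply its defining limit by $\sqrt{\rho_\epsilon}+\sqrt{\rho_0}$, which tends to $2\sqrt{\rho_0}$ in $L^2(\nu)$. The Cauchy–Schwarz inequality gives
$$\epsilon^{-1}(\rho_\epsilon-\rho_0)\to s\rho_0\quad\text{in }L^1(\nu).\tag{12}$$

Consider a regression $r_\epsilon=E_{P_\epsilon}[Y_\epsilon\mid X,N=1]$ with $|Y_\epsilon|,|r_\epsilon|\le1$, where $N$ is an indicator and $P_0(N=1\mid X)>0$ almost surely. With $u=N\operatorname{sign}(r_\epsilon-r_0)$, we have $P_0[u(r_0-Y_0)]=P_\epsilon[u(r_\epsilon-Y_\epsilon)]=0$. Therefore
$$\begin{aligned}P_0\big[N|r_\epsilon-r_0|\big]&=P_0[u(Y_\epsilon-Y_0)]+(P_0-P_\epsilon)[u(r_\epsilon-Y_\epsilon)]\\&\le P_0|Y_\epsilon-Y_0|+2\int|\rho_\epsilon-\rho_0|\,d\nu.\end{aligned}$$
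The left side equals $E_0\big[P_0(N=1\mid X)\,|r_\epsilon-r_0|\big]$. So if $Y_\epsilon\to Y_0$ in $P_0$-probability, then $r_\epsilon\to r_0$ in $P_0$-probability.

Apply this in turn with $(Y_\epsilon,X,N)$ equal to
$$\big(L_m,\,W,\,\Gamma I_m\mathbf 1(A=a)\big),\qquad(S^*_{P_\epsilon},V,\Gamma),\qquad(f_{P_\epsilon},Z,1),\qquad(k_{P_\epsilon},\text{a constant},B).$$
Assumption 1 and (1) supply the required positivity. Every component of $q_{P_\epsilon}$ thus converges to its value under $P_0$. Since $U$ is a polynomial in these components, $U_\epsilon=U(q_{P_\epsilon},\omega_0)$ tends to $U_0=U(q_0,\omega_0)$ in $P_0$-probability.

**Step 3: The limit.** The functions $U_\epsilon$ are uniformly bounded. By (9), (12) and dominated convergence,
$$p_0\,\frac{\Psi(P_\epsilon)-\Psi(P_0)}\epsilon=\int U_\epsilon\,\frac{\rho_\epsilon-\rho_0}\epsilon\,d\nu=P_0(U_\epsilon s)+o(1)\longrightarrow P_0(U_0s).$$
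The function $U_0/p_0$ is bounded and has mean zero by (11), so it is the EIF.

Under Assumption 2, substitute $S_0^*=f_0$ and $\pi_0=\pi^*_{\Gamma,0}$ in (4). The choice $B=1-\Gamma$, for which $b_0=1-\pi^*_{\Gamma,0}$, gives (7). The choice $B=b_0=1$ gives (8). Taking $Z=V=W$ in these two formulas gives (5) and (6). ∎

## Appendix B: Estimator properties (Sections 3.2 and 3.3)

### B.1 Proof of Theorem 2

Write $U(q,\omega)=\sum_j\alpha_j(\omega)e_j(q)$, where the pairs $(\alpha_j,e_j)$ are
$$\left(\frac{bH}{\pi G(m)},\ \Gamma I_mQ(m)\{h(m)-L_m\}\right)\quad\text{for }m=1,\dots,t,$$
$$\big(b/\pi,\ \Gamma(S^*-f)\big),\qquad(b,\ f-k),\qquad\big(1,\ B(k-\mu)\big).$$
By (11),
$$\begin{aligned}p_0\mathsf R_2(q,\omega)&=P_0\{U(q,\omega)-U(q,\omega_0)-U(q_0,\omega)+U(q_0,\omega_0)\}\\&=\sum_jP_0\big[\{\alpha_j(\omega)-\alpha_j(\omega_0)\}\{e_j(q)-e_j(q_0)\}\big].\end{aligned}$$
This is the mixed-bias form of Rotnitzky et al. (2021) and Chernozhukov et al. (2022).

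On admissible values, each $\alpha_j$ and $e_j$ is Lipschitz in the nuisance values it contains. The $m$th pair involves $g_C(l)$ only for $l<m$ and $h(l)$ only for $l\ge m$, and the last pair contributes zero. Treatment positivity gives
$$\|\Gamma(S^*-S_0^*)\|\le\sum_{a=0}^1\sum_{m=1}^t\big\|\Gamma\{h(m\mid a,W)-h_0(m\mid a,W)\}\big\|\le\frac2{\sqrt c}\sum_{m=1}^t\|h(m)-h_0(m)\|.\tag{13}$$
Applying the Cauchy–Schwarz inequality to each pair now gives (10). For the base estimands, the residuals $S^*-f$ and $f-k$ vanish at both $q$ and $q_0$, so only the first $t$ pairs contribute. ∎

### B.2 Proof of Theorem 3

We follow the usual cross-fitting argument (see Kennedy, 2022). The value $\hat\mu_v$ cancels from $\tilde\Psi_v$, so we may set $\hat\mu_v=\Psi(P_0)$. With $\hat U=U(\hat q_v,\hat\omega_v)$,
$$(P_{n,v}B)\{\tilde\Psi_v-\Psi(P_0)\}=P_{n,v}U_0+(P_{n,v}-P_0)(\hat U-U_0)+p_0\mathsf R_2(\hat q_v,\hat\omega_v).$$
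Here $P_{n,v}B\to p_0$ in probability, and $P_{n,v}U_0=O_P(n^{-1/2})$. Given the other folds, the middle term has mean zero and variance at most $\|\hat U-U_0\|^2/n_v$. Since $U$ is bounded, that term is always $O_P(n^{-1/2})$. Under either hypothesis of part 1, the last term is $o_P(1)$ by (10), which proves consistency.

Under the hypotheses of part 2, the Lipschitz bounds of Appendix B.1 give $\|\hat U-U_0\|=o_P(1)$. The middle and last terms are then both $o_P(n^{-1/2})$. Averaging over folds gives
$$\tilde\Psi-\Psi(P_0)=\frac1n\sum_{i=1}^n\varphi(O_i)+o_P(n^{-1/2}),$$
and the central limit theorem applies.

Finally, for the base estimands $\pi_{\Gamma,0}=\pi_0\ge c$, so $\|\hat S^*-S_0^*\|\le c^{-1/2}\|\Gamma(\hat S^*-S_0^*)\|$. The last assertion follows from (13). ∎
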